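# Metered Pricing of Cloud Jobs via Online Learning: Minimax Regret When Users Are Unsure of Their Runtimes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud job can be sold for a flat fee, or it can be metered, with a bill that depends on its runtime. A flat fee can be learned with regret $O(T^{2/3})$ over $T$ users. We determine how hard it is to learn a metered tariff. Users are i.i.d. and risk neutral, each with a private value in $[0,1]$ and a private, correct belief about the runtime. Capacity is ample, and the provider sees purchase decisions and the runtimes of purchased jobs. Against the best nondecreasing tariff with bills in $[0,1]$, the minimax regret is $T/(\log T)^{2+o(1)}$. A lower bound of $\Omega(T/\log^2(mT))$ holds even for menus of $m$ tariffs with lotteries, whereas regret $O(T^{3/4})$ is achievable if users know their runtimes. The upper bound posts one nondecreasing tariff per user, with bills in $[0,2]$. It tests a small set of tariffs and infers the revenue of all others. More generally, consider any tariff family on $L$ runtimes with a fixed positive minimum charge. Under a smallness condition on $\epsilon$, one shattering dimension determines the logarithm of the number of users needed for accuracy $\Theta(\epsilon)$, up to a factor $O(\log^2(L/\epsilon))$.**

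## I. INTRODUCTION

The owner of a training job rarely knows how long it will run. Zhang, Wu, Huang and Li [1] therefore proposed *occupation-oblivious* pricing: the provider quotes one fee for running the job to completion, and learns this fee online. Their regret bound has the exponent $2/3$ familiar from posted pricing [2], [3].

The alternative is to meter. Hourly rates, start-up fees, volume discounts and billing caps all make the bill a nondecreasing function of the runtime. Such a *tariff* can earn much more than a flat fee, because runtime carries information about willingness to pay. The provider also observes the runtime of every job it sells. It is thus tempting to think that the best tariff can be learned about as quickly as the best fee.

*When users are unsure of their runtimes, how much harder is it to learn a metered tariff than an occupation-oblivious price?*

We show that it is exponentially harder, and we identify the exponent. An uncertain user responds to an average of the tariff, weighted by a belief that the provider never sees. The realized runtime is only one sample from that belief.

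Throughout, users are i.i.d. and risk neutral, values lie in $[0,1]$, beliefs are correct, and capacity does not bind. Our contributions are as follows.

▷ **The minimax rate (Theorem 1).** Against nondecreasing tariffs with bills in $[0,1]$, the minimax regret lies between $\Omega(T/\log^2T)$ and $O(T(\log\log T)^4/\log^2T)$. Accuracy $\epsilon$ therefore takes $\exp(\tilde\Theta(\epsilon^{-1/2}))$ users. The upper bound uses bills up to $2$. The lower bound allows arbitrary nonnegative bills, and menus of size polynomial in $T$ do not change its order.

▷ **A mechanism that beats discretization.** Treating each tariff on a grid as a bandit arm requires $\exp(\Theta(1/\epsilon))$ arms and gives regret $O(T/\log T)$. We instead multiply tariffs by a random factor that makes revenue analytic. We then recover the revenue of untested tariffs from finite differences.

▷ **A characterization for general families (Theorem 2).** Consider a family on $L$ runtimes with bills in $[a,1]$, for fixed $a>0$. Let $D$ be the largest $d$ such that the family shatters $d$ runtimes at margin $\epsilon d$. Accuracy $\Theta(\epsilon)$ needs $\exp(\Omega(D))$ users when $D$ is large. If $\epsilon(D+1)\le a/72$, then $\exp(O((D+1)\log^2(L/\epsilon)))$ users suffice.

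▷ **The source of the difficulty (Theorems 3 and 4).** With one posted tariff per user, a fixed number $d$ of runtime tiers has minimax regret $\Theta(T^{(d+1)/(d+2)})$. Adding an hourly rate to a flat fee already raises the exponent from $2/3$ to $3/4$. If users know their runtimes, regret $O(T^{3/4})$ is achievable against all nondecreasing tariffs with bills in $[0,1]$.

## II. Related Work

Kleinberg and Leighton [2] established the exponent $2/3$ for learning a posted price. Babaioff *et al.* [3] added limited supply, and Zhang *et al.* [1] studied reusable instances with unknown runtimes. In all three, the bill is independent of usage.

**Usage-dependent prices.** Selling to buyers who are unsure of their future use is the subject of sequential screening [4]. Recent work treats cloud contracts [5] and services with uncertain outcomes [6], with a known type distribution. Balcan and Beyhaghi [7] learn menus of two-part tariffs, using discretization for their general bandit bounds. Cesa-Bianchi *et al.* [8] learn nonparametric pricing rules when the context is observed.

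The closest earlier result we know is in contract design. Zhu *et al.* [9] prove regret $T^{1-\Theta(1/d)}$ for $d$ outcomes, with a covering upper bound. Our Theorem 3 has the same flavor. Theorems 1 and 2 concern the regime where the dimension grows with the accuracy, and there covering does not give the right rate.

**Learning with menus.** When a buyer is described by one number, menus of lotteries can speed up learning [10], and two choices can be as good as full feedback [11]. Our lower bound shows that this fails for metering.

**Techniques.** Smoothing a threshold with a band-limited kernel and then approximating it by a polynomial is an established method; see [12], and [13] for a related use in learning. Combining localization with polynomials appears in [14]. Our lower bound uses nearly orthogonal periodic functions, as in [15], and the $\chi^2$ contraction argument for observations with few outcomes [16].

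## III. Problem Model

Users $1,\dots,T$ arrive in sequence, each with one job. A user has a type $(v,F)$, drawn independently from an unknown distribution $\mathcal D$. Here $v\in[0,1]$ is the value of completing the job, and $F$ is a distribution on runtimes in $[0,\infty)$. The job's runtime $\tau$ is drawn from $F$. The user knows $(v,F)$ but not $\tau$. Values and beliefs may be correlated in any way.

A *tariff* $p$ assigns a bill $p(\tau)\ge0$ to each runtime. Write $\langle F,p\rangle=E_{\tau\sim F}[p(\tau)]$. The provider posts a tariff, and the user accepts if and only if $\langle F,p\rangle\le v$. An accepted job runs to completion, and the provider observes $\tau$ and collects $p(\tau)$. A rejection reveals nothing else.

Constant tariffs are the occupation-oblivious prices of [1]. Unlike [1], we assume that an instance is always available. The expected revenue per user is

$$Rev(p)=E\big[\langle F,p\rangle\,\mathbb 1\{\langle F,p\rangle\le v\}\big].$$

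The regret of a mechanism against a family $\mathcal P$ is

$$Regret=T\sup_{p\in\mathcal P}Rev(p)-E[\text{total payments}].$$

The minimax regret is the infimum over mechanisms of the supremum over $\mathcal D$. Our main benchmark is $\mathcal P_{mon}$, the family of all nondecreasing tariffs with values in $[0,1]$.

We use one elementary fact repeatedly. If $p'\le p$ pointwise, every user who accepts $p$ also accepts $p'$. Hence

$$Rev(p')\ge Rev(p)-E[p(\tau)-p'(\tau)],\tag{1}$$

where $\tau$ is the runtime of a random user, accepting or not.

Our main lower bounds allow a stronger provider, who posts a *menu* of at most $m$ options. Option $(\pi,p)$ runs the job with probability $\pi$ and then bills $p(\tau)$, giving utility $\pi(v-\langle F,p\rangle)$. The user takes a best option or leaves, with ties broken by any fixed rule. The provider sees the choice, whether the job ran, and its runtime if it did.

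A family *shatters* runtimes $\tau_1,\dots,\tau_d$ *at margin* $\gamma$ if there are levels $r_1,\dots,r_d$ with the following property. For every $\zeta\in\{\pm1\}^d$, some member $p$ satisfies $\zeta_j(p(\tau_j)-r_j)\ge\gamma$ for all $j$.

TABLE I: Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $T$ | number of users | $\epsilon$ | accuracy parameter |
| $v,F$ | value, runtime belief | $\Phi$ | smoothed revenue |
| $L$ | number of runtimes or bins | $b$ | base tariff |
| $m$ | menu size | $h$ | grid step |
| $a$ | minimum charge | $s$ | relative radius around a base |
| $N$ | number of bases | $k$ | order of finite differences |

## IV. Pricing Mechanism for Revenue Maximization

### A. Design Rationale

In this section there are $L$ runtimes, so tariffs and beliefs are vectors in $\mathbb R^L$. Fix $\epsilon\le1/64$, and put $q=\lceil\log_2(1/\epsilon)\rceil$ and $\sigma=4q/\epsilon$.

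After smoothing at scale $\epsilon$, revenue is close to a polynomial of degree about $s/\epsilon$ on any neighborhood of relative radius $s$. Learning that polynomial takes $\exp(\tilde O(s/\epsilon))$ users. Nondecreasing tariffs are covered by $\exp(\tilde O(1/s))$ such neighborhoods. The two costs balance at $s=\sqrt\epsilon$.

We first construct the smoothing distribution.

**Lemma 1.** *There is a random variable $U$ with*

$$\Pr[U\notin[-4\epsilon,0]]\le\epsilon,\qquad \Pr[U>1/2]\le4^{-1/\epsilon},$$

*whose distribution function $\Psi$ extends to an entire function satisfying $|\Psi(y)|\le e^{\sigma|\mathrm{Im}\,y|}$.*

*Proof.* Let $q'=\lceil1/\epsilon\rceil$ and $\mathrm{sinc}\,y=\sin y/y$. Let $U+2\epsilon$ have density proportional to

$$\kappa(u)=\mathrm{sinc}^{2q}(u/\epsilon)\,\mathrm{sinc}^{2q'}(4u).$$

Since $\mathrm{sinc}\,y\ge1-y^2/6$, the two factors are at least $2/3$ and $3/4$ for $|u|\le\epsilon/\sqrt q$. So $\int\kappa\ge\epsilon/\sqrt q$. As $q\ge6$,

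$$\int_{|u|>2\epsilon}(\epsilon/u)^{2q}\,du=\frac{4\epsilon\,4^{-q}}{2q-1}\le4^{-q}\int\kappa .$$

This gives the first tail bound. For $|u|>1/2$ the second factor of $\kappa$ is at most $4^{-q'}$, which gives the second.

The function $\kappa$ is entire of exponential type at most $2q/\epsilon+8q'\le\sigma$, and hence so is $\Psi$. An entire function of type at most $\sigma$ that is bounded by $1$ on the real line is bounded by $e^{\sigma|\mathrm{Im}\,y|}$ [17, Ch. 6]. □

For a positive tariff $p$, define the *smoothed revenue*

$$\Phi(p)=E\big[\langle F,p\rangle\,\mathbb 1\{e^U\langle F,p\rangle\le v\}\big].$$

One user provides an unbiased sample of $\Phi(p)$: post $e^Up$, and record $p(\tau)$ upon acceptance and $0$ otherwise. For $p\in(0,1]^L$, the first tail bound gives

$$Rev(p)-\epsilon\le\Phi(p)\le Rev(e^{-4\epsilon}p)+5\epsilon.\tag{2}$$

We use multi-index notation: $|\beta|=\sum_l\beta_l$, $\binom\nu\beta=\prod_l\binom{\nu_l}{\beta_l}$, and inequalities are coordinatewise. For a base tariff $b$ and step $h$, let

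$$\Delta^\beta\Phi(b)=\sum_{\alpha\le\beta}(-1)^{|\beta|-|\alpha|}\binom\beta\alpha\Phi(b+h\alpha).$$

**Lemma 2.** *Let $b\in(0,1]^L$, $h\in(0,1]$, $0<s\le1/4$ and $k=\lceil5\sigma s+\log_2(2/\epsilon)\rceil$. For every $\nu\in\mathbb N^L$ with $h\nu\le sb$,*

$$\Big|\Phi(b+h\nu)-\sum_{\beta\le\nu,\ |\beta|\le k}\binom\nu\beta\Delta^\beta\Phi(b)\Big|\le\epsilon.\tag{3}$$

*Proof.* By Newton's forward formula, the sum over all $\beta\le\nu$ equals $\Phi(b+h\nu)$. We bound the terms of each order $j>k$, one user type at a time.

Types with $v=0$ contribute nothing. A type with $v>0$ contributes $G(\langle F,p\rangle)$ to $\Phi(p)$, where

$$G(x)=x\,\Psi(\ln v-\ln x).$$

Put $x_0=\langle F,b\rangle\in(0,1]$. Consider a disk of radius $2sx_0$ centered in $I=[x_0,(1+s)x_0]$. Its points have modulus at most $2$, and argument at most $\arcsin(2s)\le3s$ in absolute value. So $G$ is analytic on the disk with $|G|\le2e^{3\sigma s}$. Cauchy's estimate gives

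$$\sup_I|G^{(j)}|\le2e^{3\sigma s}\,j!\,(2sx_0)^{-j}.$$

For $\beta\le\nu$ with $|\beta|=j$, this type's contribution to $\Delta^\beta\Phi(b)$ is $h^jF^\beta$ times an average of $G^{(j)}$ over points of $I$. Since $\binom\nu\beta\le\nu^\beta/\beta!$, the multinomial theorem yields

$$\sum_{|\beta|=j}\binom\nu\beta h^jF^\beta\le\frac{\langle F,h\nu\rangle^j}{j!}\le\frac{(sx_0)^j}{j!}.$$

The terms of order $j$ thus total at most $2e^{3\sigma s}2^{-j}$. Summing over $j>k$ gives $2e^{3\sigma s}2^{-k}\le\epsilon$. Averaging over types proves (3). □

The sum in (3) involves only tariffs that differ from $b$ by at most $k$ grid steps in total. These few tariffs determine the smoothed revenue throughout the neighborhood.

### B. Pricing Mechanism

Algorithm 1 receives a finite set $\mathcal C\subset(0,1]^L$ of *candidates* and $N$ *bases* in $(0,1]^L$. Each candidate is assigned a base $b$ and has the form $b+h\nu$, with $\nu\in\mathbb N^L$ and $h\nu\le sb$.

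---

**Algorithm 1: Probe-and-Infer**

**Input:** $\epsilon,s,h$, the candidates and the bases.

**Initialize:** $k$ as in Lemma 2, $A=(1+L/h)^k$, $n=\lceil N^2A^4/\epsilon^2\rceil$.

1. **For** each base $b$ and each $\alpha\in\mathbb N^L$ with $|\alpha|\le k$ and $h\alpha\le sb$:
   - Call $p=b+h\alpha$ a *probe*.
   - Post $e^Up$ to $n$ users, with a fresh $U$ each time.
   - Let $\hat\Phi(p)$ be the average recorded sample.
2. **For** each candidate $b+h\nu$, compute its *score*: the sum in (3), with $\hat\Phi$ in place of $\Phi$.
3. Let $\hat p$ have the highest score. Post $e^{-4\epsilon}\hat p$ to all remaining users.

---

**Discussions.** Probing is nonadaptive, so delayed runtimes only postpone step 3. The mechanism is statistically near optimal but does not run in polynomial time. For $\mathcal P_{mon}$, scoring all candidates takes time $T^{O(\log T)}$.

## V. Theoretical Analysis

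The analysis has three parts: (1) regret against the candidates; (2) the choice of candidates for $\mathcal P_{mon}$; and (3) a lower bound for every mechanism.

**(1) Upper bound against the candidates**

**Lemma 3.** *The regret of Algorithm 1 against $\mathcal C$ is at most $10\epsilon T+2N^3A^5/\epsilon^2$.*

*Proof.* Each base has at most $(L+1)^k\le A$ probes. Step 1 therefore uses at most $NAn\le2N^3A^5/\epsilon^2$ users, each costing regret at most $1$.

Recorded samples lie in $[0,5/4]$, so their variance is below $1$. Let $\delta$ be the largest error $|\hat\Phi-\Phi|$ over all probes. Bounding the maximum by the sum gives $E[\delta]\le NA/\sqrt n\le\epsilon/A$.

Each estimated difference $\Delta^\beta$ has error at most $2^{|\beta|}\delta$. Also $|\nu|\le L/(4h)$. So each score differs from the sum in (3) by at most

$$\delta\sum_{j\le k}\binom{|\nu|}j2^j\le\delta(1+2|\nu|)^k\le A\delta.$$

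By Lemma 2, all scores are within $\epsilon+A\delta$ of $\Phi$. Hence $E[\Phi(\hat p)]\ge\max_{\mathcal C}\Phi-4\epsilon$. Applying both sides of (2),

$$E[Rev(e^{-4\epsilon}\hat p)]\ge\max_{\mathcal C}Rev-10\epsilon.\qquad\square$$

**(2) Upper bound against $\mathcal P_{mon}$**

The set of runtimes may now be infinite. As in [1], we begin with a free phase. Post the zero tariff to $n_0=\lceil1/\epsilon\rceil$ users, all of whom accept. Their runtimes cut $[0,\infty)$ into $L\le n_0+1$ left-closed intervals, called *bins*.

For $p\in\mathcal P_{mon}$, let $p^\flat(\tau)$ be the value of $p$ at the largest observed runtime not exceeding $\tau$, or $0$ if there is none. This tariff is nondecreasing and constant on bins.

**Lemma 4.** *For each fixed $p\in\mathcal P_{mon}$, we have $E[Rev(p^\flat)]\ge Rev(p)-\epsilon$.*

*Proof.* Add the runtime of a fresh user to the $n_0$ observed ones. For each of these $n_0+1$ exchangeable runtimes, consider the drop in $p$ when it is rounded down using the other $n_0$. The drops sum to at most $1$, so each has expectation at most $1/(n_0+1)$. Now apply (1). □

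**Lemma 5.** *For all large $T$, there is a mechanism with regret $O(T(\log\log T)^4/\log^2T)$ against $\mathcal P_{mon}$. It posts one nondecreasing tariff per user, with values in $[0,2]$.*

*Proof.* After the free phase, run Algorithm 1 on the bins with $s=\sqrt\epsilon$ and $h=\epsilon^2/(Lk)$. Note that $k=O(\epsilon^{-1/2}\log(1/\epsilon))$ does not depend on $h$.

*Candidates.* Define a ramp $r$ by $r_l=lkh$, so that $0<r_l\le\epsilon^2$. The candidates are the vectors $w+r$, where $w$ is nondecreasing with entries in $h\mathbb N\cap[0,1-\epsilon]$.

Given $p^\flat$, obtain $w$ by rounding $(1-\epsilon)p^\flat$ down to multiples of $h$. Suppose a user accepts $p^\flat$ with expected bill $x\ge\epsilon$. Under $w+r$, that user's expected bill lies in

$$[(1-\epsilon)x-h,\ (1-\epsilon)x+\epsilon^2]\subseteq[x-2\epsilon,\ x],$$

so the user still accepts. The other accepting users paid less than $\epsilon$. Thus $Rev(w+r)\ge Rev(p^\flat)-2\epsilon$. By Lemma 4, the best candidate is within $3\epsilon$ of the benchmark in expectation.

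*Bases.* Put $y_0=0$, and let $y_{j+1}$ be the least multiple of $h$ exceeding $(1+s)y_j$. Only $J=O(s^{-1}\log(1/\epsilon))$ of these levels lie in $[0,1]$. Round each entry of $w$ down to a level, obtaining $w'$, and assign the base $b=w'+r$.

Then $w-w'$ is a nonnegative integer vector times $h$, and $w-w'\le sw'\le sb$, as required. Since $w'$ is nondecreasing, $N\le(L+1)^J$.

*Regret.* Both $\ln N$ and $\ln A$ are $O(\epsilon^{-1/2}\log^2(1/\epsilon))$. Take $\epsilon=c(\ln\ln T)^4/\ln^2T$, with $c$ a sufficiently large absolute constant. Then $2N^3A^5/\epsilon^2\le\sqrt T$. By Lemma 3, the regret is at most $n_0+13\epsilon T+\sqrt T$.

*Posted tariffs.* A base rises by at least $kh$ from each bin to the next, and a probe adds at most $kh$ to any bin. So every probe is nondecreasing and at most $1+\epsilon^2$. Its multiple $e^Up$ is at most $2$ unless $U>1/2$.

By Lemma 1, the probability that this ever happens is at most $T4^{-1/\epsilon}\le1/T$. Posting the flat fee $2$ in such a round changes the regret by at most $1$. □

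**(3) Lower bound**

Fix $d$ runtimes, a number $a\in(0,1)$, and a finite set $\mathcal H$ of tariffs with values in $[a,1]$ on those runtimes. We view each $z\in\mathcal H$ as a vector in $\mathbb R^d$. For $W\ge1$, draw $\omega$ uniformly from $[W,2W]^d$, and set

$$\lambda=\sum_j\omega_j,\qquad F=\omega/\lambda,\qquad e_z(\omega)=e^{\mathrm i\langle\omega,z\rangle}.$$

Every such belief is within a factor of two of uniform. Define

$$\Gamma=\frac1{|\mathcal H|}\max_{z\in\mathcal H}\sum_{z'\in\mathcal H}\big|E[e_z\bar e_{z'}]\big|.$$

The largest eigenvalue of a Gram matrix is at most its largest absolute row sum. So every square-integrable complex function $\phi(\omega)$ satisfies

$$\operatorname*{avg}_{z\in\mathcal H}\big|E[\phi\,\bar e_z]\big|^2\le\Gamma\,E|\phi|^2.\tag{4}$$

**Lemma 6.** *Suppose $\Gamma\le1/64$ and one of the following holds:*

*(i) the mechanism posts menus of at most $m$ options, and $64m(d+2)\Gamma T\le1$;*

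*(ii) the mechanism posts single tariffs, and $16(d+1)\Gamma T\le(dW)^2$.*

*Then for some $\mathcal D$, its regret against $\mathcal H$ is at least $aT/(32dW)$.*

*Proof.* **Instances.** Write $\bar x=\max\{x,a\}$. Under a null instance $\mathcal D_0$, the value is independent of $\omega$, with $\Pr[v\ge x]=a/(2\bar x)$ for $0<x\le1$. Under $\mathcal D_z$, for $z\in\mathcal H$,

$$\Pr[v\ge x\mid\omega]=\frac a{2\bar x}\Big(1+\frac{\cos(\lambda\bar x-\langle\omega,z\rangle)}{4\lambda}\Big),\qquad0<x\le1.\tag{5}$$

In both cases the remaining mass is at $v=0$.

Differentiating (5) and comparing the two atoms shows that

$$\frac{d\mathcal D_z}{d\mathcal D_0}=1+\mathrm{Re}[\psi\,\bar e_z],$$

where $\psi$ does not depend on $z$. Explicitly,

$$\psi=\begin{cases}-e^{\mathrm i\lambda a}/(4\lambda)&v=0,\\ (1/\lambda-\mathrm iv)\,e^{\mathrm i\lambda v}/4&a<v<1,\\ e^{\mathrm i\lambda}/(4\lambda)&v=1.\end{cases}$$

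Since $\lambda\ge1$, we have $|\psi|\le1/2$. So $\mathcal D_z$ is a valid distribution, and $\mathcal D_z\ge\mathcal D_0/2$.

**Revenue.** Put $g=a/(8dW)$. Under $\mathcal D_z$, tariff $z$ has expected bill $x=\langle\omega,z\rangle/\lambda\in[a,1]$. This makes the cosine in (5) equal to $1$ for every $\omega$. As $\lambda\le2dW$,

$$Rev(z)\ge a/2+g/2.\tag{6}$$

Now fix any menu and any $\omega$. The user's best utility is a convex piecewise linear function of $v$, which vanishes at $0$ and has slopes in $[0,1]$. Let it have slope increments $\mu_l$ at points $x_l\ge0$, so that $\sum_l\mu_l\le1$.

A user with value $v$ then pays at most $\sum_{x_l\le v}\mu_lx_l$ in expectation. This is the usual decomposition of a menu into posted prices [18]. By (5), the menu earns at most

$$a/2+X_z,\qquad X_z=\mathrm{Re}\,E[\phi\,\bar e_z],\tag{7}$$

under $\mathcal D_z$, where

$$\phi(\omega)=\frac a{8\lambda}\sum_{x_l\le1}\mu_l\,\frac{x_l}{\bar x_l}\,e^{\mathrm i\lambda\bar x_l}.$$

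The function $\phi$ depends on the menu but not on $z$, and $|\phi|\le g$. Hence $|X_z|\le g$, and (4) gives $\operatorname{avg}_z|X_z|\le g\sqrt\Gamma\le g/8$.

**Information.** For a fixed menu, let $P_0$ and $P_z$ be the laws of the provider's observation. It has at most $Y=m(d+2)$ outcomes in case (i), and $Y=d+1$ in case (ii). For each outcome $y$,

$$P_z(y)-P_0(y)=\mathrm{Re}\,E[\phi_y\bar e_z],\qquad|\phi_y(\omega)|\le\xi\,P_0(y\mid\omega),$$

where $\phi_y$ does not depend on $z$. In case (i), take $\phi_y=E_0[\psi\mathbb 1_y\mid\omega]$ and $\xi=1/2$.

In case (ii) we may take $\xi=1/(4dW)$. If the expected bill is $0$ or exceeds $1$, the observation given $\omega$ has the same law in all instances. Otherwise, (5) changes the probability of acceptance with each runtime by a relative amount at most $1/(4\lambda)$. The same bound holds for rejection, whose null probability is at least that of acceptance.

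Since $P_z\ge P_0/2$, inequality (4) gives

$$\operatorname*{avg}_z\mathrm{KL}(P_0\|P_z)\le2\operatorname*{avg}_z\sum_y\frac{(P_z(y)-P_0(y))^2}{P_0(y)}\le2\Gamma\xi^2Y.$$

Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the whole interaction. By the chain rule, Pinsker's inequality and Jensen's inequality,

$$\operatorname*{avg}_z\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\sqrt{T\Gamma\xi^2Y}\le1/16.$$

The last step uses hypothesis (i) or (ii).

**Conclusion.** Consider the menu offered to any one user. Under $\mathbb P_0$ its law does not depend on $z$, so $\operatorname{avg}_zE_0[X_z]\le g/8$. Changing the measure to $\mathbb P_z$ adds at most $2g/16$ on average.

By (7), the revenue from this user, averaged over $z$, is at most $a/2+g/4$. By (6), the average regret is at least $gT/4=aT/(32dW)$. Some $z$ attains this bound. □

**Lemma 7.** *Suppose a family shatters $d\ge1$ runtimes at margin $\gamma$, using tariffs with values in $[a,1]$. If $64mT(d+2)\le(4/3)^d$, then every mechanism with menus of at most $m$ options has regret at least $a\gamma T/(64d)$ for some $\mathcal D$.*

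*Proof.* Let $\mathcal H$ contain one shattering tariff per sign vector, and take $W=2/\gamma$. Where two sign vectors differ, their tariffs differ by some $y$ with $|y|\ge2\gamma$. For that coordinate,

$$|Ee^{\mathrm i\omega_jy}|\le\frac2{W|y|}\le\frac12.$$

The coordinates of $\omega$ are independent, so $\Gamma\le2^{-d}(3/2)^d=(3/4)^d$. Apply Lemma 6(i). □

**Theorem 1** (Regret)**.** *In the model of Section III, the following hold against $\mathcal P_{mon}$ for all large $T$.*

*(a) Every mechanism with menus of at most $m$ options has regret $\Omega(T/\log^2(mT))$ for some $\mathcal D$.*

*(b) A mechanism that posts single nondecreasing tariffs with values in $[0,2]$ has regret $O(T(\log\log T)^4/\log^2T)$ for every $\mathcal D$.*

*Proof.* Part (b) is Lemma 5. For (a), consider the tariffs

$$p(j)=\frac12+\frac{2j-1+\zeta_j}{4d},\qquad j=1,\dots,d,\quad\zeta\in\{\pm1\}^d.$$

They are nondecreasing with values in $[1/2,1]$, and they extend to members of $\mathcal P_{mon}$. They shatter $d$ runtimes at margin $1/(4d)$.

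The least $d$ with $64mT(d+2)\le(4/3)^d$ is $O(\log(mT))$. For this $d$, Lemma 7 gives regret at least $T/(512d^2)$. □

## VI. Comparison of Tariff Families

### A. Arbitrary Families

For a family $\mathcal P$, let $D(\epsilon)$ be the largest $d\ge0$ such that $\mathcal P$ shatters some $d$ runtimes at margin $\epsilon d$. The margin grows with $d$, so $D(\epsilon)$ can be far below the usual shattering dimension at margin $\epsilon$.

**Theorem 2** (Characterization)**.** *Suppose there are $L$ possible runtimes and $\mathcal P\subseteq[a,1]^L$ is nonempty, with $0<a<1$. Put $D=D(\epsilon)$.*

*(a) If $64mT(D+2)\le(4/3)^D$, then every mechanism with menus of at most $m$ options has regret at least $a\epsilon T/64$ for some $\mathcal D$.*

*(b) Suppose $\epsilon(D+1)\le a/72$ and $\ln T\ge c(D+1)\ln^2(L/\epsilon)/a$, where $c$ is an absolute constant. Then Algorithm 1 can achieve regret at most $12\epsilon T$ for every $\mathcal D$. Its tariffs are nonnegative but may lie outside $\mathcal P$.*

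*Proof.* Part (a) is Lemma 7 with $\gamma=\epsilon D$.

For (b), we use the covering theorem of Alon *et al.* [19], in the form of [20, Thm. 12.8]. A subset of $[0,1]^L$ that shatters fewer than $d$ points at margin $\gamma\le1$ is covered by $\exp(O(d\ln^2(2L/\gamma)))$ sup-norm balls of radius $4\gamma$. By the definition of $D$, this applies with $d=D+1$ and $\gamma=\epsilon d$.

Take $h=\epsilon$. The candidates are the members of $\mathcal P$ rounded down to multiples of $h$, which loses at most $\epsilon$ by (1). For each ball, let the base be the coordinatewise minimum of the candidates that come from it.

Every base is at least $a/2$, and its candidates exceed it by at most $9\epsilon d$. We may therefore take $s=18\epsilon d/a\le1/4$. Then $k=O(d\log(1/\epsilon)/a)$, and both $\ln N$ and $\ln A$ are $O(d\ln^2(L/\epsilon)/a)$. For large enough $c$, the last term in Lemma 3 is at most $\epsilon T$. □

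Volume discounts are one application.

**Corollary 1.** *Let runtimes lie in $[0,1]$. Against nondecreasing, concave, $1$-Lipschitz tariffs with values in $[1/2,1]$, the minimax regret with single nonnegative tariffs is $T/(\log T)^{3+o(1)}$.*

*Proof.* Take $f(y)=5/8+y/4-y^2/16$. Perturb it by $\pm1/(32d^2)$ at the points $j/d$, for $j=1,\dots,d$, and interpolate linearly, starting from $f(0)$. All resulting tariffs belong to the family. Lemma 7 gives regret $\Omega(T/\log^3T)$.

Conversely, round runtimes down to multiples of $\epsilon$, which loses at most $\epsilon$ by (1). Uniformly bounded and uniformly Lipschitz concave functions on an interval have sup-norm covers of radius $\gamma$ and size $\exp(O(\gamma^{-1/2}))$ [21]. Shattering $D$ points at margin $\epsilon D$ thus forces $D=O((\epsilon D)^{-1/2})$, that is, $D=O(\epsilon^{-1/3})$. Apply Theorem 2(b) with $\epsilon=\Theta((\log\log T)^6/\log^3T)$. □

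### B. Tariffs with Few Parameters

A *$d$-tier tariff* is a member of $\mathcal P_{mon}$ that is constant on each of $d$ given intervals partitioning the runtimes. A *two-part tariff*, for runtimes in $[0,1]$, is $c_0+c_1\tau$ with $c_0,c_1\ge0$ and $c_0+c_1\le1$.

**Theorem 3.** *For mechanisms that post single tariffs and fixed $d$, the minimax regret against $d$-tier tariffs is $\Theta(T^{(d+1)/(d+2)})$. Against two-part tariffs it is $\Theta(T^{3/4})$.*

*Proof.* Put $d=2$ for two-part tariffs. For the upper bound, round the $d$ parameters down to multiples of $T^{-1/(d+2)}$ and use (1). This leaves $K=O(T^{d/(d+2)})$ arms, on which a bandit algorithm has regret $O(\sqrt{KT})$ [22].

For the lower bound, choose one runtime per tier, or the runtimes $1/2$ and $1$ for two-part tariffs. On these runtimes, the family realizes every nondecreasing vector in $[1/2,1]^d$.

Put $M=\lceil64T^{1/(d+2)}\rceil$. Let $\mathcal H$ be the grid whose $j$th coordinate takes the values

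$$\frac12+\frac{j-1}{2d}+\frac l{2dM},\qquad l=0,\dots,M-1.$$

With $W=4\pi dM$, the functions $e_z$ are orthonormal, so $\Gamma=M^{-d}$. Lemma 6(ii) applies with $a=1/2$ and gives regret at least $T/(256\pi d^2M)$. □

The case $d=1$ is the known rate for a flat fee [2].

### C. Users Who Know Their Runtimes

**Theorem 4.** *If every belief is a point mass, regret $O(T^{3/4})$ against $\mathcal P_{mon}$ is achievable with single tariffs from $\mathcal P_{mon}$.*

*Proof.* Take $\epsilon=T^{-1/4}$. Form bins as in Lemma 4, and round bills down to multiples of $\epsilon$. This loses $O(\epsilon)$ per user and leaves $K=O(1/\epsilon)$ price levels and $Q=2^{O(1/\epsilon)}$ tariffs.

Regard the price at the user's runtime as an action and each tariff as an expert. The algorithm EXP4 [23], with a uniform expert added, has regret $O(\sqrt{TK\log Q})=O(T^{3/4})$.

It remains to run EXP4 without seeing the runtime in advance. Its action distribution is realized by posting either a sampled tariff or a uniformly random flat fee. Its weights change only after a positive reward, and in that case the runtime has been observed. □

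## VII. Conclusion

For i.i.d. risk-neutral users and ample capacity, uncertainty about runtime moves the minimax regret of metered pricing from at most $O(T^{3/4})$ to $T/(\log T)^{2+o(1)}$. Menus of polynomial size do not repair this. A flat fee is unaffected, since the response to it does not depend on beliefs. This gives occupation-oblivious pricing a statistical justification in addition to price certainty.

A factor $(\log\log T)^4$ remains between our two bounds. Upper bounds under binding capacity or risk aversion, and a polynomial-time mechanism with the same regret, are left open.
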